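# The Exact Sampling Cost of the Distributional Variance of Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributional variance is the part of a generative model's kernel score that an ensemble of independent models can remove. Its standard estimator draws equally many generations from every model. We ask when one should stop querying a model, and how many generations are needed in total. We show that estimating a variance of at most $v$ with root mean squared error $\varepsilon v$ takes
$$(c+o(1))\,\frac{\log(1/v)}{\varepsilon^2v}$$
generations, where $c$ is an explicit function of the kernel spectrum of the mean model. An unbiased estimator attains this constant without knowing the spectrum. It queries a model while the unbiased estimate of its squared distance from the ensemble mean stays positive, and then counts the survivors. Fixing the sample sizes in advance costs another factor of order $\log(1/v)$. Making them equal raises the cost to order $\varepsilon^{-2}v^{-3/2}$, whatever estimator is used.

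## 1 Introduction

Generative models are often accessible only through their outputs, and each output has a price. Gruber & Buettner (2024) showed that outputs suffice for a bias-variance-covariance analysis of kernel scores. Their variance term measures how far a random model lies from the mean model. They estimate it from $m$ generations of each of $n$ models and give a rule of thumb for choosing $m$ and $n$.

However, generations arrive one at a time. One could abandon a model that resembles the average and keep querying one that does not. This matters when the variance is small and may come from a few deviating models, such as rare collapsed training runs. Since neither the frequency nor the size of the deviations is known, it is unclear when to stop.

Our **contributions** are the following.

- In Section 3, we determine the minimax number of generations, including its leading constant, for every bounded characteristic kernel and every nondegenerate mean model. We also find the exact orders for preassigned and for balanced designs.
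- In Section 4, we give an unbiased estimator that attains the constant using only kernel evaluations.
- In Section 5, we apply it to the gain from ensembling correlated models.

## 2 Background

We recall the distributional variance and then review related sampling problems.

### 2.1 Distributional Variance

Let $k$ be a measurable positive semi-definite kernel with $k(y,y)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. Write $\phi(y)=k(y,\cdot)$. For $Y\sim P$, let $\mu_P$ and $\Sigma_P$ be the mean and covariance operator of $\phi(Y)$. The maximum mean discrepancy (MMD) is $\|P-Q\|_k=\|\mu_P-\mu_Q\|$.

For a random distribution $P$ with mean $Q=\mathbb E[P]$, Gruber & Buettner (2024) define
$$\operatorname{Var}_k(P)=\mathbb E\|P-Q\|_k^2 .$$
Their unbiased estimator is the average kernel value within models minus the average between models.

We assume that $k$ is **characteristic**, meaning that $P\mapsto\mu_P$ is injective. This holds for the RBF and Laplacian kernels. It implies that $\mathcal H+\mathbb R$ is dense in $L^2(Q)$ for every $Q$ (Fukumizu et al., 2009, Proposition 5).

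### 2.2 Two-Stage Sampling

For the variance of a scalar conditional expectation, Sun et al. (2011) optimize a common inner sample size. Kania et al. (2025) test binomial random effects with a common number of trials.

Adaptive sample sizes are better understood for other targets. Lee & Valiant (2021) estimate the fraction of positive coins in a population with a known gap, and show that adaptivity saves a logarithm. Jamieson et al. (2016) search for one biased coin when the gap is unknown. Nguyen (2026) separates adaptive from preassigned sampling for nested expectations of convex penalties. His lower bounds use mixtures of drifts over many scales, for which he credits Dewasurendra.

These adaptive results concern scalar observations and hold up to constant or logarithmic factors. We borrow the multiscale mixtures and Lee and Valiant's idea of reducing to a single stream. An exact constant for a general kernel also requires an exactly matching stopping rule and least favourable prior. We obtain the prior by adapting the ellipsoidal solutions of the diffusion equation found by Ham (1959).

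## 3 The Sampling Cost of the Distributional Variance

This section contains our main result. Proofs are deferred to Appendix A.

Let $P_1,P_2,\dots$ be i.i.d. copies of $P$. At each step, a procedure selects an index $i$ and receives a fresh generation from $P_i$. It may randomize, and it eventually returns an estimate.

**Definition 3.1.** A **sequential** procedure may use all past generations to select models and to stop. A **preassigned** procedure chooses all sample sizes before seeing any generation. A **balanced** procedure draws $m$ generations from each of $n$ models, for deterministic $m$ and $n$.

Let $\mathcal C(Q,v)$ contain all laws of $P$ with $\mathbb E[P]=Q$ and $\operatorname{Var}_k(P)\le v$. A procedure is **accurate** if its mean squared error is at most $\varepsilon^2v^2$ throughout $\mathcal C(Q,v)$. Its cost is the supremum over $\mathcal C(Q,v)$ of the expected number of generations. We write $N_{\rm seq}$, $N_{\rm pre}$ and $N_{\rm bal}$ for the infimal cost of accurate procedures of each type.

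Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Sigma_Q$, and let $G_i$ be independent standard normals. With $x^\pm=\max(\pm x,0)$, put
$$c_k(Q)=\mathbb E\Big(\sum_i\lambda_i(G_i^2-1)\Big)^+ .$$
Up to scaling, the sum is the null limit of the MMD test statistic (Gretton et al., 2012).

**Theorem 3.2.** *Fix $k$ and $Q$ with $\lambda_1>0$, and let $L=\log(1/v)$. As $\varepsilon,v\to0$, at any relative speed,*
$$N_{\rm seq}=\big(c_k(Q)+o(1)\big)\frac{L}{\varepsilon^2v},\qquad N_{\rm pre}\asymp\frac{L^2}{\varepsilon^2v},\qquad N_{\rm bal}\asymp\frac1{\varepsilon^2v^{3/2}} .$$
*The lower bounds allow biased estimators that know $Q$. The upper bounds are attained by unbiased estimators that do not know $Q$ and use $O(\varepsilon^{-2}v^{-1})$ models. Every accurate procedure uses at least this order of models in expectation, in the worst case.*

The estimator of Gruber & Buettner attains the balanced rate with $m\asymp v^{-1/2}$. A better rate therefore requires a different design.

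Informally, a variance $v$ can come from a fraction $v/\theta$ of the models lying at squared distance $\theta$ from $Q$, for any $\theta$ between $v$ and $1$. Recognizing such a model takes about $1/\theta$ generations. Each dyadic value of $\theta$ thus costs about $\varepsilon^{-2}v^{-1}$. The theorem shows that these costs add up.

**Example 3.3.** The Brier score corresponds to $k(x,y)=\mathbf 1_{x=y}$. For two classes with probabilities $q$ and $1-q$, the only nonzero eigenvalue is $2q(1-q)$. Hence
$$c_k(Q)=2q(1-q)\sqrt{2/(\pi e)} .$$
For $l$ equally likely classes, $c_k(Q)=l^{-1}\mathbb E(\chi^2_{l-1}-l+1)^+\sim(\pi l)^{-1/2}$.

**Example 3.4.** If $k(y,y)=1$ for all $y$, subadditivity of the positive part gives
$$c_k(Q)\le\sqrt{2/(\pi e)}\,\big(1-\|Q\|_k^2\big).$$
Thus the kernel entropy $-\|Q\|_k^2$ of the mean model bounds the sampling cost.

## 4 An Unbiased and Optimal Estimator

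We first estimate the ensemble mean. Draw one generation $Y_i$ from each of $n$ models and set
$$\hat\mu=\frac1n\sum_i\phi(Y_i),\qquad \hat s=\frac1{n(n-1)}\sum_i\|\phi(Y_i)-\hat\mu\|^2 .$$
For generations $X_1,X_2,\dots$ of a fresh model, put $Z_t=\phi(X_t)-\hat\mu$ and
$$U_t=\frac1{t(t-1)}\sum_{\substack{i,j\le t\\ i\ne j}}\langle Z_i,Z_j\rangle .$$
For $t\ge3$, let $U_t^{(-i)}$ be the same statistic with observation $i$ left out, and let $A_t=\frac1t\sum_i(U_t^{(-i)})^+$.

**Stopping rule.** Draw two generations and keep the model with probability $\kappa_2=U_2^+/4$. While the model is kept, draw another generation. After generation $t\ge3$, keep it with probability $\kappa_t=U_t^+/A_t$, where $0/0=0$.

Since $U_t$ is the average of its leave-one-out values, $\kappa_t\le1$. A model is dropped when $U_t\le0$. For $t\ge3$, it is kept when all leave-one-out values are positive. The randomization at the boundary is an instance of the reverse-time martingale construction of Łatuszyński et al. (2011).

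**Lemma 4.1.** *For i.i.d. vectors with $\|Z_t\|\le2$, the probability of being kept after generation $t$ is exactly $\mathbb E[U_t^+]/4$.*

Set $M=\lceil\sqrt L/v\rceil$. Apply the rule to $n$ fresh models for at most $M$ generations each, and let $K$ be the number still kept after generation $M$. Then draw $M$ generations from each of $n'=\lceil n/M\rceil$ further models, giving statistics $U_{M,1},\dots,U_{M,n'}$. The estimator is
$$\widehat{\operatorname{Var}}{}_k^{\,\rm seq}=\underbrace{\frac{4K}{n}}_{\text{Survivors}}-\underbrace{\frac1{n'}\sum_{i=1}^{n'}U_{M,i}^-}_{\text{Horizon correction}}-\underbrace{\hat s}_{\text{Centring correction}} .\tag{1}$$

With $n=(4+o(1))/(\varepsilon^2v)$, it is accurate and attains the constant in Theorem 3.2. The reason is that a typical model survives to time $t$ with probability about $c_k(Q)/(4t)$.

## 5 Application: The Gain from Ensembling

For identically distributed members with a common pairwise covariance, Gruber & Buettner (2024) show that an ensemble of size $j$ improves the expected kernel score by $(1-1/j)\Gamma$. Here
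$$\Gamma=\operatorname{Var}_k(P)-\operatorname{Cov}_k(P,P')=\tfrac12\,\mathbb E\|P-P'\|_k^2$$
for two members $P,P'$. This gain can be small. In their experiment with training checkpoints it is about $0.0003$.

Given independent copies of the pair $(P,P')$, use $Z_t=\phi(X_t)-\phi(X_t')$ with independent generations from the two members. Omit the centring step and halve (1). The proof in Appendix A.2 changes only by constants, since the covariance of $Z_t$ now has trace at most $2$. If $\Gamma\le v$, we obtain an unbiased estimate with root mean squared error $\varepsilon v$ from $O(L/(\varepsilon^2v))$ expected generations, however large the variance and covariance themselves are.

## 6 Limitations

Our results are asymptotic, and we report no experiments. They are most relevant when models are cheap to draw, as with dropout masks or random prompts. The worst case includes rare, strongly deviating models, and assumptions that exclude these can reduce both the cost and the benefit of adaptivity. The estimator takes the bound $v$ as an input. For kernels that are not characteristic, all lower bounds and all three orders remain valid, but we do not obtain a matching constant.

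## 7 Conclusion

We determined how many generations the distributional variance requires. Querying a model while its unbiased squared MMD estimate stays positive is optimal up to a factor $1+o(1)$. No preassigned design attains the same order.

## Appendix A: Missing Proofs

Sections A.1 and A.2 analyse the sequential estimator. Sections A.3 to A.5 prove the matching lower bound, and Section A.6 treats the other designs. Constants $C$, and those implicit in $\lesssim$, may depend on $k$, $Q$ and the fixed auxiliary parameters $d,\gamma$ below. Throughout, $\varepsilon$ and $v$ are sufficiently small.

### A.1 Survival Probability

Given the observations, the survival probability is $\kappa_2\cdots\kappa_t$. We claim that its average over all orderings of $Z_1,\dots,Z_t$ is $U_t^+/4$.

This is clear for $t=2$. For larger $t$, the factor $\kappa_t$ is symmetric in the observations. Fix the last observation, apply the induction hypothesis to the others, and average over the choice of the last one. The result is $\kappa_tA_t/4=U_t^+/4$. Exchangeability proves Lemma 4.1. ∎

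### A.2 Error and Cost of the Sequential Estimator

Condition on $P$ and $\hat\mu$. Put $\theta=\|\mu_P-\hat\mu\|^2$ and $W_t=\phi(X_t)-\mu_P$. Then
$$U_t=\theta+2\langle\mu_P-\hat\mu,\bar W_t\rangle+U_t^\circ,\tag{2}$$
where $U_t^\circ$ is the statistic $U_t$ formed from the $W_i$. The last two terms are centred and uncorrelated. Their second moments are at most
$$\frac{4\theta}{t}\qquad\text{and}\qquad\frac{2\|\Sigma_P\|_{\rm HS}^2}{t(t-1)}\le\frac{4(\operatorname{tr}\Sigma_P)^2}{t^2}\le\frac4{t^2}.\tag{3}$$
We also have the deterministic bounds
$$-\frac4{t-1}\le U_t\le\|\bar Z_t\|^2\le4.\tag{4}$$

Now average over $P$ and $\hat\mu$. Then $\mathbb E\theta\le v':=v+1/n$, and
$$\mathbb EU_t^+\le v'+2\sqrt{v'/t}+e_t/t,\qquad e_t:=t\,\mathbb E(U_t^\circ)^+=\tfrac t2\,\mathbb E|U_t^\circ|\le1.\tag{5}$$

**Lemma A.1.** *As $t\to\infty$ and $v\to0$, we have $\limsup e_t\le c_k(Q)$, uniformly over $\mathcal C(Q,v)$.*

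*Proof.* Let $g$ be bounded, $g_0\in\mathcal H$ and $b\in\mathbb R$. Writing $Pg=\int g\,dP$ and using $\mathbb EP=Q$,
$$\mathbb E|Pg-Qg|\le2\|g-g_0-b\|_{L^1(Q)}+\|g_0\|\sqrt v .$$
By density, the left side tends to zero uniformly as $v\to0$.

Project the $W_i$ onto the first $d$ eigenvectors of $\Sigma_Q$. Applying the last statement to coordinates and their products shows that the projected covariance converges in probability to $\operatorname{diag}(\lambda_1,\dots,\lambda_d)$.

Along any deterministic sequence of distributions with this limit, Lindeberg's theorem and the law of large numbers show that the projected $tU_t^\circ$ converges in law to $\sum_{i\le d}\lambda_i(G_i^2-1)$. By (3), the expectations of the positive parts converge to
$$c_d:=\mathbb E\Big(\sum_{i\le d}\lambda_i(G_i^2-1)\Big)^+ .$$
These expectations are at most $1$, so the convergence persists after averaging over $P$.

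By the projected form of (3) and $\mathbb E\Sigma_P\preceq\Sigma_Q$, the orthogonal complement contributes at most $2\sum_{i>d}\lambda_i$ to $e_t$. Let $d$ increase, so that $c_d\to c_k(Q)$. ∎

**Error.** Given the centring sample, Lemma 4.1 shows that (1) has mean
$$\operatorname{Var}_k(P)+\|\hat\mu-\mu_Q\|^2-\hat s .$$
The last two terms together are the statistic $U_n^\circ$ of the sample $Y_1,\dots,Y_n\sim Q$. It has mean zero and variance at most $4/n^2$. Hence (1) is unbiased. By (4), (5) and the conditionally binomial law of $K$, its variance is at most
$$\frac4n\Big[\big(\sqrt{v'}+M^{-1/2}\big)^2+\frac{16}M+\frac1n\Big].$$
Choose the least $n$ making this at most $\varepsilon^2v^2$. Since $Mv\to\infty$, we get $n=(4+o(1))/(\varepsilon^2v)$.

**Cost.** By Lemma 4.1, (5) and Lemma A.1, one run of the stopping rule has expected length
$$2+\frac14\sum_{t=2}^{M-1}\mathbb EU_t^+\le O(\sqrt L)+\frac14\sum_{t=2}^{M-1}\frac{e_t}t\le\frac{c_k(Q)+o(1)}4\,L .$$
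The centring and correction samples cost at most $2n+M=o(nL)$. This proves the upper bound on $N_{\rm seq}$. ∎

### A.3 Reduction of Lower Bounds to One Model

Fix $d$ with $\lambda_d>0$, and fix $0<\gamma\le1/2$. Let $\psi_i$ be the orthonormal eigenvectors of $\Sigma_Q$, and define
$$f_i=\langle\phi-\mu_Q,\psi_i\rangle/\sqrt{\lambda_i},\qquad i\le d .$$
The vector $f$ is bounded, with mean zero and identity covariance under $Q$. Choose $\delta_0>0$ with $\delta_0\sup|f|\le1/2$. For $\delta\in\mathbb R^d$ with $|\delta|\le\delta_0$, the distribution $P_\delta=(1+\delta\cdot f)Q$ satisfies
$$\|P_\delta-Q\|_k^2=\theta(\delta):=\sum_{i\le d}\lambda_i\delta_i^2 .$$

Let $\nu$ be a symmetric measure on these $\delta$, with mass $p\le1/2$ and $\int\theta\,d\nu=v$. For $a\in[1-\gamma,1]$, draw $\delta$ from $a\nu$, with the remaining mass $1-ap$ at zero. The law of $P_\delta$ belongs to $\mathcal C(Q,v)$ and has variance $av$.

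Write $\mathbb E_0$ and $\mathbb P_0$ for i.i.d. sampling from $Q$, and put
$$\ell_\delta(t)=\prod_{j\le t}\big(1+\delta\cdot f(X_j)\big),\qquad\Lambda_t=\int\ell_\delta(t)\,\nu(d\delta),\qquad D_t=\Lambda_t-p .$$
The first $t$ generations of one model have density $1+aD_t$ relative to $\mathbb P_0$. At a bounded stopping time $\tau$, their Fisher information about $a$ is
$$I_a(\tau)=\mathbb E_0\frac{D_\tau^2}{1+aD_\tau}.$$

**Lemma A.2.** *Suppose $I_a(\tau)\le B\,\mathbb E_0\tau$ for all $a\in[1-\gamma,1]$ and all bounded stopping times. Then every accurate procedure has cost at least*
$$(1-p)\big(\varepsilon^{-2}-4\pi^2\gamma^{-2}\big)/B .$$
*For preassigned procedures it suffices to check deterministic $\tau$, and for balanced ones $\tau=m$. If instead $I_a(\tau)\le B\,\mathbb P_0(\tau\ge1)$, the same bound holds for the expected number of models.*

*Proof.* Clip the output to $[0,v]$ and abort after a large number of steps. This increases the risk by an arbitrarily small amount, so we may assume that the number of steps is bounded.

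Let $\tau_i$ be the number of generations drawn from model $i$. The transcript has likelihood $\prod_i(1+aD_{i,\tau_i})$ relative to its law when all models equal $Q$. Its score is therefore a sum of one score per model. Each step changes one of these scores by an increment of conditional mean zero, so the final scores are orthogonal.

Given the other models' sequences and the procedure's randomness, $\tau_i$ is a bounded stopping time for sequence $i$. Also $\mathbb E_a\tau\ge(1-p)\mathbb E_0\tau$ for every such time. A procedure of cost $N$ thus has Fisher information at most $BN/(1-p)$.

The van Trees inequality (Gill & Levit, 1995) bounds the Bayes squared error for $a$ from below by the reciprocal of the mean Fisher information plus the prior's information. The squared-cosine prior on $[1-\gamma,1]$ has information $4\pi^2/\gamma^2$. Since an accurate procedure estimates $a$ with mean squared error at most $\varepsilon^2$, the bound follows. To count models, replace $\tau$ by $\mathbf 1_{\tau\ge1}$ in the cost. ∎

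### A.4 An Ellipsoidal Potential

Let $T=\sum_{i\le d}\lambda_i$ and $b_i=T/\lambda_i$. For $x\in\mathbb R^d$ and $s\ge0$, define
$$q_s(x)=\sum_i\frac{x_i^2}{b_i+s},\qquad\omega(s)=e^{s/2}\prod_i(1+s/b_i)^{-1/2}.$$
The ellipsoid $q_0(x)=u$ is the Gaussian analogue of our stopping boundary at time $u$.

Choose a smooth nondecreasing $\chi$ equal to $0$ on $[0,\gamma/2]$ and to $1$ on $[\gamma,\infty)$. For $u>0$, set
$$V(x,u)=\frac12\int_0^\infty\big(q_s(x)-u\big)^+\omega(s)\chi(s)\,ds=uF(x/\sqrt u),$$
where $F=V(\cdot,1)$. Let $g$ be the density of $\mathcal N(0,\operatorname{diag}(1/b_i))$, and put
$$w(\delta)=2\,g(\delta/|\delta|)\,|\delta|^{-d-2}.$$

**Lemma A.3.**

(a) *$V$ is smooth and nonnegative, $V(0,u)=0$, and $(\partial_u+\frac12\Delta_x)V\le e^{\gamma/2}$.*

(b) *$F(z)\sim(2\pi)^{d/2}e^{|z|^2/2}w(z)$ as $|z|\to\infty$. Its derivatives of order at most three are $O((1+|z|)^Ce^{|z|^2/2})$.*

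(c) *For all $x$ and all $u,r>0$,*
$$\int_{|\delta|\ge r}e^{\delta\cdot x-u|\delta|^2/2}w(\delta)\,d\delta\le e^\gamma V(x,u)+Cr^{-2}.$$

(d) *For $0<r<R$, we have $\int_{r\le|\delta|\le R}\theta(\delta)w(\delta)\,d\delta=2c_d\log(R/r)$.*

*Proof.* (a) The function $V$ vanishes near $\{q_0(x)\le u\}$. Elsewhere the integral ends at the root $\xi>0$ of $q_\xi(x)=u$, which is smooth in $(x,u)$. Implicit differentiation gives $\sum_ix_i\,\partial_i\xi/(b_i+\xi)=2$. Hence
$$\partial_uV=-\frac12\int_0^\xi\omega\chi\,ds,\qquad\Delta_xV=\int_0^\xi\omega\chi\sum_i\frac1{b_i+s}\,ds+2\omega(\xi)\chi(\xi).$$
Since $2\omega'=\omega\,(1-\sum_i(b_i+s)^{-1})$, integration by parts yields
$$\big(\partial_u+\tfrac12\Delta_x\big)V=\int_0^\xi\omega\chi'\,ds\le e^{\gamma/2}.$$

(b) Take $u=1$ and $x=z$. Multiplying $q_\xi(z)=1$ by $\xi$ gives
$$\xi=|z|^2-\sum_i\frac{b_iz_i^2}{b_i+\xi}=|z|^2-\sum_i\frac{b_iz_i^2}{|z|^2}+o(1).$$
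Moreover,
$$q_s(z)-1=(\xi-s)\sum_i\frac{z_i^2}{b_i+\xi}\cdot\frac1{b_i+s},$$
and the weights $z_i^2/(b_i+\xi)$ sum to one. The range $s<\xi/2$ is exponentially negligible. On the rest, substitute $y=\xi-s$ and use dominated convergence:
$$F(z)\sim\frac{\omega(\xi)}{2\xi}\int_0^\infty ye^{-y/2}\,dy=\frac{2\omega(\xi)}\xi .$$
Inserting the expansion of $\xi$ gives the stated asymptotics.

For the derivatives, note that $\xi\le|z|^2$ and that $\omega\chi$ and its derivatives are $O(e^{s/2})$. The derivatives of $\xi$ grow at most polynomially, because $-\partial_sq_s(z)\ge1/(\xi+\max_ib_i)$ at $s=\xi$. Differentiating the integral gives the bound.

(c) Put $z=x/\sqrt u$. The exponential is at most $e^{|z|^2/2}$, and $\int_{|\delta|\ge r}w\lesssim r^{-2}$. This settles bounded $z$. For large $|z|$, the range $r\le|\delta|\le1/|x|$ contributes $O(r^{-2})$. After substituting $y=\sqrt u\,\delta$, the rest is at most
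$$u\,e^{|z|^2/2}\int_{|y|>1/|z|}e^{-|y-z|^2/2}w(y)\,dy .$$
The part of this integral with $|y-z|>|z|/2$ is $O(|z|^2e^{-|z|^2/8})$. By dominated convergence, the other part is asymptotic to $(2\pi)^{d/2}w(z)$. Now apply (b).

(d) In polar coordinates the integral equals
$$2\log(R/r)\int_{|y|=1}\sum_i\lambda_iy_i^2\,g(y)\,dS(y).$$
The field $(\lambda_iy_ig(y))_i$ has divergence $T(1-|y|^2)g(y)$. By the divergence theorem, the surface integral is $\mathbb E(T-\sum_{i\le d}\lambda_iG_i^2)^+$. This equals $c_d$, since the variable in parentheses has mean zero. ∎

### A.5 The Sequential Lower Bound

Put $\eta=e^{-\sqrt L}$ and $r=\sqrt v/\eta$. In Section A.3, choose
$$\nu(d\delta)=\alpha\,w(\delta)\,\mathbf 1_{r\le|\delta|\le\eta}\,d\delta,\qquad\alpha=\frac v{c_d(L-4\sqrt L)} .$$
Lemma A.3(d) gives $\int\theta\,d\nu=v$, and $p\lesssim\alpha r^{-2}\lesssim\eta^2$. We show that, uniformly over bounded stopping times,
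$$I_a(\tau)\le\Big(\frac{e^{3\gamma}}{1-\gamma}+o(1)\Big)\alpha\,\mathbb E_0\tau.\tag{6}$$

Either $\tau\equiv0$, which is trivial, or $\tau\ge1$. Write
$$S_t=\sum_{j\le t}f(X_j),\qquad u_t=t+1/\eta,\qquad z_t=S_t/\sqrt{u_t},\qquad V_t=V(S_t,u_t).$$
Let $\rho$ be the first time at which $\alpha V_t\ge\eta$.

**Step 1: the growth of the potential.** For $t<\rho$, we have $F(z_t)\le\eta^2/\alpha\le1/v$. Lemma A.3(b) then gives $|z_t|^2\le3L$.

Expand $V_{t+1}$ to second order in space and first order in time. The remainder involves $\nabla_x^3V$, $\partial_u\nabla_xV$ and $\partial_u^2V$ at points where $|z|^2\le|z_t|^2+o(1)$. By scaling and Lemma A.3(b), it is at most $L^Cu_t^{-1/2}(1+F(z_t))$. Since $f$ has mean zero and identity covariance, Lemma A.3(a) gives, for $t<\rho$,
$$\mathbb E_0[V_{t+1}\mid X_1,\dots,X_t]\le\big(1+L^Cu_t^{-3/2}\big)V_t+e^{\gamma/2}+L^C\sqrt\eta .$$
Here $\sum_tL^Cu_t^{-3/2}\lesssim L^C\sqrt\eta\to0$. Divide by the running product of the factors $1+L^Cu_t^{-3/2}$ and stop at $\tau\wedge\rho$. As $V_0=0$, this gives $\mathbb E_0V_{\tau\wedge\rho}\le e^\gamma\mathbb E_0\tau$. Therefore
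$$\eta\,\mathbb P_0(\rho\le\tau)\le e^\gamma\alpha\,\mathbb E_0\tau.\tag{7}$$

**Step 2: the likelihood is small before $\rho$.** Let $\mathcal G$ be the event that
$$\Big\|\sum_{j\le t}f(X_j)f(X_j)^\top-tI\Big\|\le u_t^{3/4}\quad\text{for all }t .$$
Hoeffding's inequality gives $\mathbb P_0(\mathcal G^c)\le\sum_tCe^{-\sqrt{u_t}/C}\le v^2$. On $\mathcal G$, for $|\delta|\le\eta$, the bound $\log(1+y)\le y-y^2/2+|y|^3/3$ yields
$$\log\ell_\delta(t)\le\delta\cdot S_t-\tfrac12\big(1-C\eta^{1/4}\big)u_t|\delta|^2+\eta .$$

Let $t<\rho$. If $u_t|\delta|^2\ge48L$, then $\delta\cdot S_t\le u_t|\delta|^2/4$, so $\ell_\delta(t)\le2$. Otherwise $\ell_\delta(t)\le(1+o(1))e^{\delta\cdot S_t-u_t|\delta|^2/2}$. By Lemma A.3(c), on $\mathcal G$,
$$\Lambda_t\le2p+(1+o(1))\big(e^\gamma\eta+C\alpha r^{-2}\big)\le h:=e^{2\gamma}\eta .$$

**Step 3: large likelihoods.** Let $\sigma$ be the first time at which $\Lambda_t>h$. Then $\Lambda_\sigma\le(1+C\eta)h$, and Step 2 gives $\sigma\ge\rho$ on $\mathcal G$. When $\Lambda_\tau>h$, we have $D_\tau^2/(1+aD_\tau)\le\Lambda_\tau/a$. Since $\Lambda$ is a $\mathbb P_0$-martingale,
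$$\mathbb E_0[\Lambda_\tau;\Lambda_\tau>h]\le\mathbb E_0[\Lambda_\sigma;\sigma\le\tau]\le(1+C\eta)\,h\,\big(\mathbb P_0(\rho\le\tau)+v^2\big).$$
By (7), this is at most $(e^{3\gamma}+o(1))\alpha\,\mathbb E_0\tau$.

**Step 4: small likelihoods.** Apply $(x-1)^2\le2\max(x,1)(x-1-\log x)$ to $x=\Lambda_\tau/p$, which has mean one. Jensen's inequality and Wald's identity give
$$\mathbb E_0[D_\tau^2;\Lambda_\tau\le h]\le2h\int\mathbb E_0[-\log\ell_\delta(\tau)]\,\nu(d\delta)\le2h\,\mathbb E_0\tau\int|\delta|^2\,d\nu .$$
The last step uses $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$. The right side is $O(\eta v)\,\mathbb E_0\tau=o(\alpha)\,\mathbb E_0\tau$.

Since $1+aD_\tau\ge1/2$, Steps 3 and 4 prove (6). Lemma A.2 now gives
$$\liminf\frac{\varepsilon^2v}L\,N_{\rm seq}\ge(1-\gamma)e^{-3\gamma}c_d .$$
Let $\gamma\to0$, and let $d$ increase to the rank of $\Sigma_Q$. ∎

### A.6 Preassigned and Balanced Designs

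For the lower bounds, take $d=1$ and $\gamma=1/2$. Split $\nu=\nu_1+\nu_2$, and correspondingly $D=D^{(1)}+D^{(2)}$. We have $1+aD\ge(1+\Lambda)/2$ and $|D^{(2)}|\le1+\Lambda$. Thus $I_a(\tau)\le4\mathbb E_0(D^{(1)}_\tau)^2+4\mathbb E_0|D^{(2)}_\tau|$. For deterministic $\tau=m$, Cauchy–Schwarz gives
$$I_a(m)\le4p\int\big((1+\delta^2)^m-1\big)\,d\nu_1+8\nu_2(\mathbb R).\tag{8}$$

**Number of models.** Let $\nu=\nu_2$ be supported on $\pm\delta_0$. Then $p\lesssim v$ and $I_a(\tau)\le8p\,\mathbb P_0(\tau\ge1)$. By Lemma A.2, at least order $\varepsilon^{-2}v^{-1}$ models are needed.

**Balanced lower bound.** If $m\ge v^{-1/2}$, the bound on the number of models suffices. Otherwise, let $\nu=\nu_1$ be supported on $\pm\delta_0/\sqrt m$. Then $p\lesssim mv\le\sqrt v$, and (8) gives $I_a(m)\lesssim m^2v^2\le mv^{3/2}$. Apply Lemma A.2.

**Preassigned lower bound.** Let $\nu$ have density proportional to $|\delta|^{-3}$ on $v^{1/4}\le|\delta|\le\delta_0$. The proportionality constant is of order $v/L$, so $p\lesssim\sqrt v$. Given $m$, let $\nu_1$ be its restriction to $m\delta^2\le L/4$. There $(1+\delta^2)^m-1\le m\delta^2v^{-1/4}$, while $\nu_2(\mathbb R)\lesssim mv/L^2$. Hence
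$$I_a(m)\lesssim mv^{5/4}+mv/L^2\lesssim mv/L^2 .$$
Apply Lemma A.2.

**Balanced upper bound.** The estimator of Gruber & Buettner is unchanged when $\phi$ is replaced by $\phi-\mu_Q$. Its within-model term is then a mean of $n$ independent copies of $U_m$, centred at $\mu_Q$. By (2), (3) and $\theta\le4$, it has variance $O((v+m^{-2})/n)$. Its between-model term is a degenerate U-statistic of the $n$ sample means, with variance at most $4(v+1/m)^2/n^2$. Take $m=\lceil v^{-1/2}\rceil$ and $n=\lceil C/(\varepsilon^2v)\rceil$.

**Preassigned upper bound.** We use a multilevel sum (Giles, 2008), with $n=\lceil C/(\varepsilon^2v)\rceil$ and $\hat\mu,\hat s$ from Section 4. Put
$$\beta_j=4\cdot2^{-j},\qquad m_j=\lceil64L/\beta_j\rceil,\qquad H_j=(U_{m_j}-\beta_j)^+$$
for $0\le j\le J$, where $J$ is the first index with $\beta_J\le v$. Set $H_{J+1}=U_{m_J}$ and $\beta_{J+1}=\beta_J$.

For $1\le j\le J+1$, average $H_j-H_{j-1}$ over $\lceil n\beta_j\rceil$ fresh models. Sum these averages and subtract $\hat s$. Since $H_0=0$, the result is unbiased. It uses $O(n)$ models and $O(nL^2)$ generations.

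Condition on $P$ and $\hat\mu$. By (4), $|H_j-U_{m_j}|\le\beta_j$ for $j\le J$. The last difference therefore has second moment at most $\beta_J^2$. By (3), the others have second moment $O(\beta_j^2+\theta\beta_j/L)$.

When $\theta\le\beta_j/4$, we use a better bound. For independent centred Hilbert-space vectors of norm at most $2$, Pinelis (1994, Theorem 3.5) gives $\mathbb P(\|\bar W_m\|\ge x)\le2e^{-mx^2/8}$. With (4), this shows that $H_j=H_{j-1}=0$ except with probability $4v^2$. Consequently,
$$\sum_{j=1}^{J+1}\frac{\mathbb E[(H_j-H_{j-1})^2\mid P,\hat\mu]}{\beta_j}\lesssim\sum_{j\le J:\ \beta_j<4\theta}\Big(\beta_j+\frac\theta L\Big)+\sum_{j\le J}\frac{v^2}{\beta_j}+\beta_J\lesssim\theta+v .$$
After averaging and adding the centring variance $4/n^2$, the total variance is $O(v/n)$. This is at most $\varepsilon^2v^2$ when the constant in $n$ is large enough, which completes the proof of Theorem 3.2. ∎
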